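\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pm}{\mathcal{P}_m}

\begin{document}

\begin{frontmatter}
\title{\textbf{The Most Robust Designs for Multifactor Experiments with Binary Response}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal designs for a binary response depend on unknown parameters. We determine how much $D$-efficiency one design can guarantee when it is known only that the information weights at different settings differ by a factor of at most $\theta$. For a polynomial logistic model of degree two or more in $k\geq2$ factors, on any convex region, the answer is of exact order $(\log\theta)^{-k/2}$, and an explicit design attains it. For the second-order model with $k\geq3$ we find the asymptotic constant and the limit of the maximin designs as $\theta\to\infty$. For the main-effects model we find the worst-case exponent over all convex regions. We also show that with two factors on an arbitrary region the worst case is $(\log\theta)^{-3/2+o(1)}$, and that it occurs for a full factorial.
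\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent We study experiments with several factors and a binary response, and ask how well they can be designed without good initial values of the parameters. Under a generalized linear model the information matrix involves these parameters, and this is the main obstacle to choosing a design (Khuri et al. (2006)). For the $2^2$ experiment, Yang, Mandal and Majumdar (2010) assumed only that the information weights $w$ at the four points differ by a factor of at most $\theta$. They proved that the uniform design is the most robust one and computed its maximum loss of efficiency, which is below $1/4$ for every $\theta$. Yang, Mandal and Majumdar (2016) went on to $2^k$ experiments.

\bigskip\noindent Much less is known when the factors can take many levels. Locally optimal designs have been found for special regions (Yang, Zhang and Huang (2011), Radloff and Schwabe (2023)). Robust designs have been computed numerically, for one factor by Sitter (1992) and King and Wong (2000), and for several by Woods et al. (2006) and Dror and Steinberg (2006). Braess and Dette (2007) showed that in many nonlinear models the support of a maximin design grows without bound as the parameter range widens. We know of no earlier result that gives, for several factors, the order of the best guaranteed efficiency or the form of the design that attains it.

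\bigskip\noindent We answer both questions for polynomial logistic models on convex regions. Let $r=\log\theta$. If the model has degree at least two in $k$ factors, the best guaranteed efficiency is of order $r^{-k/2}$ on \emph{every} convex region. It is attained by a mixture of the uniform design and an explicit design that favors the boundary. For the second-order model with $k\geq3$ the maximin designs converge as $\theta\to\infty$. The limiting density at $x$ is inversely proportional to the volume of the smallest ellipsoid centered at $x$ that contains the region.

\bigskip\noindent For the main-effects model the shape of the region matters. The order is $r^{-1}$ on a polytope, and the ball has the worst exponent among convex regions. Discrete levels can be worse than any convex region. With two factors the worst case is $r^{-3/2+o(1)}$.

\bigskip\noindent As an example, take a second-order model in four factors on a cube. The guaranteed efficiency of a three-level factorial, or of any other fixed finite design, falls like a power of $\theta$. That of the continuous uniform design is of order $(\log\theta)^{-4}$. Moving a vanishing fraction of the runs toward the boundary raises it to order $(\log\theta)^{-2}$, which cannot be improved.

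\bigskip\noindent Section 2 contains the setup and the known results that we use. Convex regions are treated in section 3 and arbitrary sets of levels in section 4. Section 5 examines the uniform design and section 6 lists what remains open. The proofs are in the appendix.

\section{Maximin Designs: Preliminary Setup}

\noindent Let $\X\subset\R^k$, $k\geq2$, be a compact design region. The linear predictor $\eta=\beta'f(x)$ belongs to the space $\Pm$ of polynomials of degree at most $m$, where $f$ is the vector of the $p$ monomials. A design is a probability measure $\xi$ on $\X$. Its information matrix is
\[
M(\xi,\eta)=\int w(x)f(x)f(x)'\,d\xi(x),\qquad w(x)=\nu(\eta(x)),
\]
which we assume to be nonsingular for some $\xi$. Except in Theorem~\ref{thm:first}(i), the link is the logit, so that $\nu(\eta)=e^\eta/(1+e^\eta)^2$ and
\begin{equation}\label{eq:nu}
\tfrac14e^{-|\eta|}\leq\nu(\eta)\leq e^{-|\eta|},\qquad |(\log\nu)'|\leq1 .
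\end{equation}
Let $\Theta$ be the set of predictors for which $\max w\leq\theta\min w$ on the convex hull of $\X$. Define
\[
e(\xi,\eta)=\left(\frac{\det M(\xi,\eta)}{\max_{\tilde\xi}\det M(\tilde\xi,\eta)}\right)^{1/p},\qquad
e_{\min}(\xi)=\inf_{\eta\in\Theta}e(\xi,\eta).
\]
Thus $1-e_{\min}(\xi)$ is the maximum relative loss of efficiency of $\xi$. Our object of study is
\[
E_m(\X,\theta)=\sup_\xi e_{\min}(\xi).
\]
Throughout, $r=\log\theta\geq2$ and $\delta=1/r$. By (\ref{eq:nu}), $\Theta$ contains every predictor whose range $\max\eta-\min\eta$ on the convex hull is at most $r$, and every predictor in $\Theta$ has range at most $4r$.

\bigskip\noindent We say that $\xi$ has \textit{guarantee} $\kappa$ if
\begin{equation}\label{eq:guar}
\int wG^2\,d\xi\geq\kappa\,w(a)G(a)^2\qquad\mbox{for all }\eta\in\Theta,\ a\in\X,\ G\in\Pm .
\end{equation}
Then $M(\xi,\eta)-\kappa M(\tilde\xi,\eta)$ is nonnegative definite for every design $\tilde\xi$. So $e_{\min}(\xi)\geq\kappa$, and the same bound holds for the $A$-, $E$- and $c$-efficiencies.

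\bigskip\noindent These notions are affine invariant. By the theorem of John (1948), we may therefore assume that a convex region $K$ satisfies $B\subset K\subset kB$, where $B$ is the unit ball. We write $|T|$ for the volume of $T$. Positive constants $c$ and $C$ may change from line to line and depend only on $k$ and $m$, unless other dependence is indicated.

\bigskip\noindent Two standard facts will be used often. The first follows from John's theorem and the equivalence of norms on $\Pm$. The second is the inequality between the arithmetic and geometric means of eigenvalues.

\begin{lemma}\label{lem:norm}
Let $T$ be a convex body, and let $x$ lie in the dilate of $T$ by a factor $\Lambda\geq1$ about a point of $T$. Then $G(x)^2\leq C\Lambda^{2m}|T|^{-1}\int_TG^2$ for all $G\in\Pm$.
\end{lemma}

\begin{lemma}\label{lem:trace}
Given $\eta_j\in\Theta$ and nonsingular designs $\xi_j$, $j=1,\ldots,N$, let $d_j(x)=\nu(\eta_j(x))f(x)'M(\xi_j,\eta_j)^{-1}f(x)$. Then $e(\xi,\eta_j)\leq p^{-1}\int d_j\,d\xi$ for every $\xi$. Hence $E_m(\X,\theta)\leq(pN)^{-1}\max_x\sum_jd_j(x)$.
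\end{lemma}

\noindent We also use two deeper results. The first is due to Cartwright; see Hayman (1994, Chapter 2).

\begin{theorem}\label{thm:cart}
If $g(z)=\sum a_jz^j$ is holomorphic in $|z|<1$ and takes no value more than $n$ times, then $|g(z)|\leq C_n(1-|z|)^{-2n}\max_{j\leq n}|a_j|$.
\end{theorem}

\noindent The second, needed only in section 4, is a special case of Theorem 1.9 of Cohen, Pohoata and Zakharov (2025). An element $(x,t,s)$ of $\Omega=[-1,1]^3$ represents the point $(x,t)$ together with the line of slope $s$ through it. For $0<u,v\leq1$, a \textit{$(u,v)$-rectangle} is a set of the form
\[
\{|x-x_0|\leq u,\ \ |t-t_0-s_0(x-x_0)|\leq uv,\ \ |s-s_0|\leq v\}.
\]

\begin{theorem}\label{thm:cpz}
For $3/2<\alpha\leq2$ and $\epsilon>0$ there is $\tau_0>0$ such that the following holds for all small $\Delta$. Let $Y\subset\Omega$ be a $\Delta$-separated set of $N$ elements, with at most $\Delta^{-\tau_0}(uv)^\alpha N$ of them in any $(u,v)$-rectangle with $uv\geq\Delta$. Then for at least $\Delta^{1+\epsilon}N^2$ ordered pairs from $Y$, the point of the first lies within $\Delta$ of the line of the second.
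\end{theorem}

\section{Robust Designs on Convex Regions}

\subsection{Models of degree two or more}

\noindent Let $d_K(z)$ be the distance from $z$ to $K$. For $x\in K$ put
\begin{equation}\label{eq:q}
q(x)=\int_{2kB\setminus K}\left(\delta+|z-x|^2-d_K(z)^2\right)^{1-k}dz .
\end{equation}
Let $\xi^*$ be the design whose density on $K$ is proportional to $1+r^{1-k/2}q(x)$. It does not depend on $m$.

\begin{theorem}\label{thm:main}
Let $K\subset\R^k$ be any convex body and $m\geq2$. Then $\xi^*$ has guarantee $cr^{-k/2}$, and
\[
c\,(\log\theta)^{-k/2}\leq E_m(K,\theta)\leq C\,(\log\theta)^{-k/2}.
\]
The constants do not depend on $K$.
\end{theorem}

\noindent The link structure is essential here. If $w$ could be any function with $\max w\leq\theta\min w$, no design $\xi$ would guarantee more than $1/\theta$. To see this, put $w=\theta$ on the support of a nearly optimal linear-model design that avoids the atoms of $\xi$, and $w=1$ elsewhere.

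\bigskip\noindent Qualitative factors are easily added. Suppose there are $l$ of them at two levels each, with arbitrary interactions. By (\ref{eq:guar}), crossing $\xi^*$ with the uniform $2^l$ design reduces the guarantee by a factor of at most $2^l$.

\bigskip\noindent We can also determine, up to logarithms of $r$, how many distinct settings a robust design needs.

\begin{corollary}\label{cor:runs}
Under the conditions of Theorem~\ref{thm:main}:
\begin{itemize}
\item[{\bf (i)}] some exact design with at most $Cr^{k/2}\log r$ runs has guarantee $cr^{-k/2}$;
\item[{\bf (ii)}] every design with $e_{\min}\geq r^{-k}$ has at least $c(r/\log r)^{k/2}$ support points.
\end{itemize}
\end{corollary}

\subsection{The limiting maximin design for the second-order model}

\noindent Let $m=2$. For $x\in K$, let $\{y:(y-x)'A_x(y-x)\leq1\}$ be the ellipsoid of least volume that is centered at $x$ and contains $K$. It is unique and depends continuously on $x$. Put
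\[
\varrho(x)=(\det A_x)^{1/2},\qquad V=\int_K\varrho(x)\,dx .
\]
For $b\in\R$, let $w_b(y)=\nu(b-|y|^2)$ and $L_b=\int_{\R^k}w_bff'\,dy$. Let $D_b$ be the maximum of $\det\int w_bff'\,d\xi$ over all designs on $\R^k$. Define
\[
\gamma_k=\inf_b\gamma(b),\qquad\gamma(b)=(\det L_b/D_b)^{1/p}.
\]
Finally, let $\xi^{**}$ have density proportional to $\varrho(x)+r^{17/16-k/2}q(x)$.

\begin{theorem}\label{thm:limit}
Let $K\subset\R^k$ be any convex body, $k\geq3$ and $m=2$. Then $\gamma_k>0$, and as $\theta\to\infty$,
\[
E_2(K,\theta)\sim e_{\min}(\xi^{**})\sim\frac{\gamma_k}{V}\,(\log\theta)^{-k/2}.
\]
Any designs $\xi_\theta$ with $e_{\min}(\xi_\theta)\sim E_2(K,\theta)$ converge weakly to the design with density $\varrho/V$.
\end{theorem}

\subsection{The main-effects model}

\noindent Let $h(u)=\max_{y\in K}u'y$, and let $\xi_1$ have density on $K$ proportional to
\[
q_1(x)=\int_{|u|=1}\left(\delta+h(u)-u'x\right)^{1-k}du .
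\]
The guarantee below holds whenever $\log\nu$ is concave. This includes the logit, probit, log-log and complementary log-log links, since for each of them $1/\nu$ is a positive mixture of exponentials.

\begin{theorem}\label{thm:first}
Let $K\subset\R^k$ be a convex body and $m=1$.
\begin{itemize}
\item[{\bf (i)}] If $\log\nu$ is concave, $\xi_1$ has guarantee $c/r$ for $k=2$, $c/(r\log r)$ for $k=3$, and $cr^{-(k-1)/2}$ for $k\geq4$. If $K$ is a polytope, it has guarantee $c_K/r$ for every $k$.
\item[{\bf (ii)}] For the logit link, $E_1(K,\theta)\leq C/r$ for every $K$, and $E_1(B,\theta)\leq Cr^{-(k-1)/2}$.
\end{itemize}
\end{theorem}

\noindent The proofs in this section borrow two ideas from the approximation of convex bodies by polytopes. One is the nearest-point projection of Dudley (1974). The other is the pairing of a cap with its polar, as in Arya et al. (2022). For polynomials, the closest result we know is the existence of optimal meshes on convex bodies (Dai and Prymak (2024)). A mesh controls the maximum of a polynomial over $K$. A robust design must control it on a thin band around every level set of every other polynomial.

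\section{Robustness for Arbitrary Sets of Levels}

\noindent Often only certain levels of the factors are available, so that $\X$ is not convex. We consider the main-effects model. A guarantee $cr^{-k}$ is always possible. It suffices to put the convex hull in John's position, cut $\X$ by cubes of side $\delta$, and mix the linear-model optimal designs of the pieces. The next result shows that the rates of Theorem~\ref{thm:first} can fail even for a full factorial.

\begin{theorem}\label{thm:levels}
For every $k\geq2$, $\epsilon>0$ and all large $\theta$, there are finite sets of levels $\X_1,\ldots,\X_k$ with
$E_1(\X_1\times\cdots\times\X_k,\theta)\leq r^{-(k+1)/2+\epsilon}$.
\end{theorem}

\noindent For two factors nothing worse can happen.

\begin{theorem}\label{thm:plane}
Let $m=1$ and $\epsilon>0$. Every compact $\X\subset\R^2$ that is not contained in a line carries a design with guarantee $c_\epsilon r^{-3/2-\epsilon}$. Consequently
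\[
\inf_{\X\subset\R^2}E_1(\X,\theta)=(\log\theta)^{-3/2+o(1)}.
\]
\end{theorem}

\noindent Theorem~\ref{thm:levels} adapts the number-field construction of Pohoata (2026). To obtain a product set we replace his parabola by spheres, in the manner of Behrend (1946). Theorem~\ref{thm:plane} rests on Theorem~\ref{thm:cpz} and on the rescaling argument of its authors. Their result supplies enough runs near each line through a point of $\X$. We must show in addition that these runs allow all three parameters to be estimated.

\section{Robustness of Uniform Design}

\noindent Let $\xi_u$ be the uniform distribution on a convex body $K$.

\begin{theorem}\label{thm:unif}
For every $m\geq1$, $\xi_u$ has guarantee $cr^{-k}$. If $K$ is a cube, $e_{\min}(\xi_u)\leq Cr^{-k}$.
\end{theorem}

\noindent In contrast with the $2^2$ experiment, the uniform design is thus far from the most robust. On the cube with $m\geq2$, its guaranteed efficiency has the order of the square of the best possible one. For $k\geq3$, however, the repair is small. By (\ref{eq:mass}) below, $\xi^*$ differs from $\xi_u$ in a fraction $O(r^{-1/8})$ of the runs.

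\bigskip\noindent To attain the best constant, the remaining runs should not be uniform either. Take $K=[-1,1]^k$. Averaging $(y-x)'A_x(y-x)\leq1$ over the vertices $y$ gives $\mathrm{tr}\,A_x(I+xx')\leq1$. Hence
\[
\varrho(x)\leq k^{-k/2}(1+|x|^2)^{-1/2},
\]
with equality at $x=0$. The limiting maximin design for the second-order model is therefore densest at the center of the cube.

\section{Discussion}

\noindent We have found the order of the maximin efficiency for all polynomial logistic models of degree at least two on all convex regions. For the second-order model with $k\geq3$ we have also found the maximin design in the limit. The results describe large $\theta$, and we have not tried to optimize $c$ and $C$. Three questions remain open. The first is the limiting design for $k=2$ or $m>2$. The second is whether the factor $\log r$ for $k=3$ in Theorem~\ref{thm:first} can be removed. The third is the worst-case exponent for the main-effects model on arbitrary regions with $k\geq3$, which we have only placed between $(k+1)/2$ and $k$.

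\bigskip
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}{\large\bf Appendix}\end{center}

\noindent{\textbf{\emph{1. Proof of Theorem~\ref{thm:main}}}}

\bigskip\noindent We first extend Lemma~\ref{lem:norm} to thin, slightly curved bands. The use of valency for inequalities of this kind follows Roytwarf and Yomdin (1997).

\begin{alemma}\label{lem:band}
There is $\epsilon_0=\epsilon_0(k,m)\in(0,1]$ with the following property. Let $T$ be a convex body, $a\in T$, and $\ell$ an affine function with $\ell(a)=0$ and $\ell(T)=[-1,1]$. Let $H\in\Pm$ satisfy $H(a)=0$ and $|H|\leq\epsilon_0$ on $T$. Then for $0<\epsilon\leq1$ and $G\in\Pm$,
\[
\int_{T\cap\{|\ell+H|\leq\epsilon\}}G^2\geq c\,\epsilon\,|T|\,G(a)^2 .
\]
\end{alemma}

\begin{proof}
When $T$ is in John's position, the gradient of $\ell$ has length between $1/k$ and $1$. Rotating and rescaling, we obtain coordinates $(s,y)\in\R\times\R^{k-1}$ with origin $a$ and $s=\ell$, in which $T$ has diameter at most $2k$ and contains a ball of radius $1/k$. Shrink this ball toward a point of $T$ with $s=\pm1$. This gives a ball $U\subset T$ of radius $1/(2k)$ with center $(0,y_0)$, where $|y_0|\leq2k$.

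The coefficients of $H$ are bounded by $C\epsilon_0$. Choose $\epsilon_0$ so that $|H|\leq1/(8k)$ and $|\partial_sH|\leq1/2$ for complex $|s|\leq1$, $|y|\leq6k$. We may assume $\epsilon\leq1/(8k)$. By Rouch\'e's theorem, for real $|\sigma|\leq\epsilon$ the equation $s+H(s,y)=\sigma$ has a unique root $s=\psi(\sigma,y)$ in the unit disc. This root is holomorphic in $y$, and $|\psi|\leq1/(4k)$. For real $y$ it is real and $2/3\leq\partial_\sigma\psi\leq2$. Also $\psi(0,0)=0$.

Fix $\sigma$ and a real $y$ with $|y-y_0|\leq1/(8k)$. Put $g(\lambda)=G(\psi(\sigma,\lambda y),\lambda y)$ for complex $|\lambda|<2$. The graph of $\lambda\mapsto\psi(\sigma,\lambda y)$ lies on an irreducible plane curve of degree at most $m$. By B\'ezout's theorem, $g$ is constant or takes no value more than $m^2$ times. Normalize such functions so that the largest of their first $m^2+1$ Taylor coefficients has modulus one. By Theorem~\ref{thm:cart} they then form a normal family, and no limit of the family vanishes identically. Hence
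\[
g(0)^2\leq C\int_Jg(\lambda)^2\,d\lambda,\qquad J=[1-1/(24k^2),\,1].
\]
For $\lambda\in J$ we have $|\lambda y-y_0|\leq1/(4k)$. Averaging over $y$ gives
\[
G(\psi(\sigma,0),0)^2\leq C\int_{|y-y_0|\leq1/(4k)}G(\psi(\sigma,y),y)^2\,dy ,
\]
and the points on the right lie in $U$. Now integrate over $|\sigma|\leq\epsilon$. The right side becomes at most $C$ times the integral in the lemma. The left side becomes at least $c\int_{-\epsilon/2}^{\epsilon/2}G(s,0)^2ds\geq c\,\epsilon\,G(a)^2$.
\end{proof}

\noindent{\it Step 1: the mass of $q$.} Write $D(x,z)=|z-x|^2-d_K(z)^2$. Let $\Pi z$ be the point of $K$ nearest to $z\notin K$. Put $y=x-\Pi z$, and let $y_1\leq0$ be its component in the direction of $z-\Pi z$. Then
\begin{equation}\label{eq:D}
D(x,z)=|y|^2+2d_K(z)|y_1| .
\end{equation}
So the integrand in (\ref{eq:q}) is at most $(\delta+|y|^2)^{5/4-k}|y_1|^{-1/4}d_K(z)^{-1/4}$. The level sets of $d_K$ that meet $2kB$ are convex surfaces of bounded area, so $\int_{2kB\setminus K}d_K^{-1/4}\leq C$. Integrating over $|y|\leq2k$ in polar coordinates, we obtain
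\begin{equation}\label{eq:mass}
\int_Kq\leq C\quad(k=2),\qquad\int_Kq\leq Cr^{k/2-9/8}\quad(k\geq3).
\end{equation}
Thus $\xi^*$ has density at least $c(1+r^{1-k/2}q)$.

\bigskip\noindent{\it Step 2: a cell around $a$.} Let $\eta$ have range at most $4r$, and let $a\in K$. The first and second derivatives of $\eta$ on $K$ are bounded by $Cr$. Put $P=(\eta-\eta(a))/(C_0r)$ and $g=\nabla P(a)$, where $C_0=C_0(k,m)\geq1$ is so large that
\[
|g|\leq1,\qquad|P(x)-g'(x-a)|\leq\epsilon_0|x-a|^2\quad\mbox{on }K.
\]
By (\ref{eq:nu}), $w\geq c\,w(a)$ on the band $S=\{x\in K:|P(x)|\leq2\delta\}$. Define
\[
t_\pm=\max_{y\in K}\{\pm g'(y-a)-|y-a|^2\}.
\]
Changing the sign of $P$ if necessary, assume $t_+\leq t_-$. Put $t=\max(\delta,t_+)\leq1/2$ and
\[
T=\{x\in K:\ |x-a|^2\leq t,\ |g'(x-a)|\leq t\}.
\]
This convex set contains $a+(t/2k)(K-a)$, and hence a ball of radius $t/(2k)$. We claim that
\begin{equation}\label{eq:band}
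\int_{S\cap T}G^2\geq c\,\frac\delta t\,|T|\,G(a)^2\qquad\mbox{for all }G\in\Pm .
\end{equation}
If $t=\delta$, then $T\subset S$ and Lemma~\ref{lem:norm} applies. Otherwise there are $y_\pm\in K$ with $\pm g'(y_\pm-a)\geq t+|y_\pm-a|^2$. The points $a+t(y_\pm-a)/|g'(y_\pm-a)|$ lie in $K$, within $\sqrt t/2$ of $a$. So $\ell=g'(x-a)/t$ maps $T$ onto $[-1,1]$. Lemma~\ref{lem:band}, with $H=P/t-\ell$ and $\epsilon=\delta/t$, gives (\ref{eq:band}).

\bigskip\noindent{\it Step 3: the density on the cell.} We claim that
\begin{equation}\label{eq:dens}
q(x)+t^{1-k/2}\geq c\,t/|T|\qquad\mbox{for all }x\in T .
\end{equation}
Let $Z=\{\zeta:|\zeta'(y-a)|\leq t\mbox{ for all }y\in T\}$. By John's theorem, $T-a$ lies in a centered ellipsoid of volume at most $C|T|$. Taking polars gives $|Z|\geq ct^k/|T|$. The ball inside $T$ shows that $Z\subset2kB$.

Let $\zeta\in Z$ and $y\in K$. Contracting $y$ toward $a$ until it enters $T$, we find
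\[
|\zeta'(y-a)|\leq\max\{t,\ \sqrt t\,|y-a|,\ |g'(y-a)|\}.
\]
Since $t\geq t_+$, we also have $g'(y-a)+|g'(y-a)|\leq2t+2|y-a|^2$. Therefore $(g+\zeta)'(y-a)\leq4t+3|y-a|^2$. For $x\in T$ we have $(g+\zeta)'(a-x)\leq2t$ and $|y-a|^2\leq2|y-x|^2+2t$. Hence
\[
(g+\zeta)'(y-x)\leq12t+6|y-x|^2 .
\]
The point $z=x+(g+\zeta)/12\in2kB$ thus satisfies $|z-x|^2-|z-y|^2\leq2t$ for all $y\in K$, that is, $D(x,z)\leq2t$. These points $z$ fill a volume of at least $ct^k/|T|$. Those in $K$ have $|z-x|^2\leq2t$ and fill a volume of at most $Ct^{k/2}$. So $q(x)\geq(3t)^{1-k}(ct^k/|T|-Ct^{k/2})$, which gives (\ref{eq:dens}).

Since $t\geq\delta$ and $k\geq2$, we have $t^{1-k/2}\leq r^{k/2-1}$. The density of $\xi^*$ on $T$ is therefore at least $cr^{1-k/2}t/|T|$. With (\ref{eq:band}), this proves (\ref{eq:guar}) with $\kappa=cr^{-k/2}$, for every $\eta$ of range at most $4r$.

\bigskip\noindent{\it Step 4: the upper bound.} Choose $N\geq cr^{k/2}$ points $x_j\in B/2$ at mutual distances at least $\sqrt\delta$. Let $\eta_j=-r|x-x_j|^2/(2k)^2\in\Theta$, and let $\xi_j$ be uniform on the ball of radius $\sqrt\delta/2$ about $x_j$. By Lemma~\ref{lem:norm},
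\begin{equation}\label{eq:dj}
d_j(x)\leq C(1+r|x-x_j|^2)^m\exp\{-r|x-x_j|^2/(2k)^2\}.
\end{equation}
So $\sum_jd_j\leq C$, and Lemma~\ref{lem:trace} completes the proof.
\hfill{$\Box$}

\bigskip\noindent{\textbf{\emph{2. Proof of Corollary~\ref{cor:runs}}}}

\bigskip\noindent (i) Fix $\eta$ of range at most $4r$, put $M=M(\xi^*,\eta)$, and draw $x$ from $\xi^*$. The matrix $wM^{-1/2}ff'M^{-1/2}$ has mean $I$. By (\ref{eq:guar}) its norm is at most $Cr^{k/2}$. The matrix Chernoff bound (Tropp (2012, Theorem 1.1)) shows that the information matrix of $n$ independent draws dominates $M/2$, except with probability at most $p\exp(-cnr^{-k/2})$.

The predictors of range at most $4r$ that vanish somewhere on $K$ have a $1$-net, in the supremum norm, with at most $(Cr)^p$ members. By (\ref{eq:nu}), the weight function of any $\eta\in\Theta$ is within a bounded factor of a multiple of the weight function of a member. A union bound finishes the proof.

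\bigskip\noindent (ii) Let $A$ be a large constant. If there are fewer than $c(r/\log r)^{k/2}$ support points, the balls of radius $(A\log r/r)^{1/2}$ around them miss some point of $B/2$. Use this point as $x_j$ in (\ref{eq:dj}). Then $d_j<r^{-k}$ on the support, and Lemma~\ref{lem:trace} gives $e_{\min}<r^{-k}$.
\hfill{$\Box$}

\bigskip\noindent{\textbf{\emph{3. Proof of Theorem~\ref{thm:limit}}}}

\bigskip\noindent{\it Step 1: the upper bound.} Fix $b$ and a continuous $\varphi\geq0$ with compact support in the interior of $K$. For $x_0$ in this support, use the coordinates $y=\sqrt rA_{x_0}^{1/2}(x-x_0)$ and the predictor $\eta_{x_0}=b-|y|^2$. Its range is at most $r$. The maximum $D_b$ is attained by a design with finite support, and for large $r$ this support lies in $K$. So for any design $\xi_\theta$,
\[
e_{\min}(\xi_\theta)\leq e(\xi_\theta,\eta_{x_0})\leq\gamma(b)\int g_b(y)\,d\xi_\theta(x),\qquad g_b=p^{-1}w_bf'L_b^{-1}f .
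\]
The function $g_b$ has integral one and decays rapidly. Since $A_x$ is continuous,
\[
r^{k/2}\int\varphi(x_0)\varrho(x_0)\,g_b\big(\sqrt rA_{x_0}^{1/2}(x-x_0)\big)\,dx_0\longrightarrow\varphi(x)
\]
uniformly in $x$. Consequently
\begin{equation}\label{eq:weak}
r^{k/2}e_{\min}(\xi_\theta)\int\varphi\varrho\leq\gamma(b)\int\varphi\,d\xi_\theta+o(1).
\end{equation}
Letting $\varphi$ increase to one and minimizing over $b$ gives $\limsup r^{k/2}E_2\leq\gamma_k/V$. Theorem~\ref{thm:main} now shows that $\gamma_k>0$.

If $r^{k/2}e_{\min}(\xi_\theta)\to\gamma_k/V$, then by (\ref{eq:weak}) every weak limit of $\xi_\theta$ dominates the probability measure with density $\varrho/V$, and so equals it. It remains to prove that $\liminf r^{k/2}e_{\min}(\xi^{**})\geq\gamma_k/V$.

\bigskip\noindent{\it Step 2: the unfavorable predictors.} Take a sequence $r\to\infty$ and predictors $\eta\in\Theta$ for which $r^{k/2}e(\xi^{**},\eta)$ has a finite limit. We pass to subsequences freely. By (\ref{eq:mass}), the normalizing constant of $\xi^{**}$ tends to $V$, and $\xi^{**}\geq c\,\xi^*$.

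Let $M_0$ be the optimal information matrix for $\eta$. All eigenvalues of $M_0^{-1}M(\xi^{**},\eta)$ are at least $cr^{-k/2}$, and their geometric mean is $O(r^{-k/2})$. So all of them are $O(r^{-k/2})$. Let $a$ maximize $w$ on $K$. The intercept entries of the two matrices show that $\int w\,d\xi^{**}=O(r^{-k/2})\,w(a)$. With $g$, $S$, $T$ and $t$ as in the proof of Theorem~\ref{thm:main}, it follows that
\begin{equation}\label{eq:small}
|S|=O(\delta^{k/2}),\qquad\int_Sq=o(\delta).
\end{equation}
On the other hand, (\ref{eq:dens}) and (\ref{eq:band}) with $G=1$ give
\begin{equation}\label{eq:large}
\int_{S\cap T}(q+t^{1-k/2})\geq c\,\delta .
\end{equation}
Since $k\geq3$, these relations force $t=O(\delta)$.

Suppose that $a$ is within $O(\sqrt\delta)$ of the boundary of $K$. Then there is a ball of radius $\sqrt\delta$ outside $K$ on which $D(x,z)=O(\delta)$ for all $x\in T$. So $t^{1-k/2}\leq\delta^{1-k/2}=O(q)$ on $T$, and (\ref{eq:large}) contradicts (\ref{eq:small}). Hence the sets $\sqrt r(K-a)$ exhaust $\R^k$. In particular $t_+\geq|g|\sqrt\delta-\delta$, so that $|g|=O(\sqrt\delta)$.

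The quadratics $\eta(a+y/\sqrt r)-\eta(a)$ therefore have bounded coefficients, and we may assume that they converge to a polynomial $Q$. By (\ref{eq:small}) and Fatou's lemma, $\{|Q|<1\}$ has finite volume. This is impossible if the Hessian of $Q$ is singular or indefinite. Replacing $\eta$ by $-\eta$ if necessary, we conclude that
\[
\eta(x)=b_r-r(x-x_r)'Q_r(x-x_r),
\]
where $Q_r$ has a positive definite limit and $x_r-a=O(\sqrt\delta)$. The numbers $b_r$ are bounded above. Otherwise $\eta(a)\to+\infty$, and a nearby point with $\eta=\eta(a)-1$ would have a larger weight than $a$.

\bigskip\noindent{\it Step 3: the limit.} By (\ref{eq:nu}), the inequality $w(x_r)\leq\theta w(x)$ gives $(x-x_r)'Q_r(x-x_r)\leq1+O(\delta)$ on $K$. So $(\det Q_r)^{1/2}\leq(1+o(1))\varrho(x_r)$. In the coordinates $y=\sqrt rQ_r^{1/2}(x-x_r)$, the density of $\xi^{**}$ is thus at least $(1-o(1))r^{-k/2}/V$ on each fixed ball. As $b_r$ is bounded above, $w_{b_r}/\nu(b_r)$ lies between fixed multiples of $e^{-|y|^2}$. Hence $M(\xi^{**},\eta)$ dominates $(1-o(1))r^{-k/2}V^{-1}L_{b_r}$, while $\det M_0\leq D_{b_r}$. Therefore $r^{k/2}e(\xi^{**},\eta)\geq(1-o(1))\gamma_k/V$.
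\hfill{$\Box$}

\bigskip\noindent{\textbf{\emph{4. Proof of Theorem~\ref{thm:first}}}}

\bigskip\noindent (i) Let $\eta$ be a function of $u'x$, where $|u|=1$, and let $a\in K$. Put $t_\pm=\max_{y\in K}\pm u'(y-a)$, and choose the sign of $u$ so that $t_+\leq t_-$. Then $t_+\leq k$ and $t_-\geq1$. Let $t=\max(\delta,t_+)$ and
\[
T=\{x\in K:|u'(x-a)|\leq t\},\qquad S=\{x\in K:-\delta\leq u'(x-a)\leq0\}.
\]
Concavity of $\log\nu$ gives $w\geq w(a)^{1-\delta}(\min w)^\delta\geq w(a)/e$ on $S$.

Next, $|S|\geq c\,\delta|T|/t$. For $t=\delta$ this holds because $S$ contains a half-size copy of $T$. For $t>\delta$ it follows from the ball $U$ in the proof of Lemma~\ref{lem:band}, with $\ell=u'(x-a)/t$.

Define $Z$ as in the proof of Theorem~\ref{thm:main}. Again $|Z|\geq ct^k/|T|$ and $Z\subset2kB$. For $\zeta\in Z$ and $y\in K$ we now have $|\zeta'(y-a)|\leq\max\{t,|u'(y-a)|\}$. So $v=u+\zeta/(4k)$ satisfies $1/2\leq|v|\leq3/2$ and $h(v)-v'x\leq4t$ for $x\in T$. The directions of these vectors have spherical measure at least $ct^k/|T|$. Hence $q_1\geq ct/|T|$ on $T$. Applying Lemma~\ref{lem:norm} to the convex set $S$, we see that $\xi_1$ has guarantee $c\,\delta/\int_Kq_1$.

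To bound $\int_Kq_1$, let $0<s\leq1/2$. Consider the pairs $(x,u)$ with $x\in K$, $|u|=1$ and $h(u)-u'x\leq s$. The point $z=x+u$ satisfies $1-s\leq d_K(z)\leq1$, so it lies in a shell of volume at most $Cs$. By (\ref{eq:D}), $|x-\Pi z|^2\leq2s$, so $u$ is within $\sqrt{2s}$ of $z-\Pi z$. The set of these pairs therefore has measure at most $Cs^{(k+1)/2}$. Summing over dyadic $s\in[\delta,1]$ gives
\[
\int_Kq_1\leq C\sum_ss^{(3-k)/2},
\]
which yields the three general guarantees.

If $K$ is a polytope, triangulate it. The integral $\int(h(u)-u'x)^{-k}du$ is $k$ times the volume of the polar of $K-x$. This volume can only increase when $K$ is replaced by a simplex of the triangulation that contains $x$. For the simplex it is proportional to $1/\prod\lambda_i$, where the $\lambda_i$ are the barycentric coordinates of $x$. H\"older's inequality gives $q_1\leq C_K(\prod\lambda_i)^{-(k-1)/k}$, which is integrable.

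\bigskip\noindent (ii) For the first bound take $\eta_j=r(x_1-j\delta)/(2k)$ for the integers $j$ with $|j\delta|\leq1/2$. Let $\xi_j$ be uniform on $\{x\in B:|x_1-j\delta|\leq\delta\}$. For the second take at least $cr^{(k-1)/2}$ unit vectors $u_j$ at mutual distances at least $\sqrt\delta$. Let $\eta_j=r(u_j'x-1)/2$, and let $\xi_j$ be uniform on the cap $\{x\in B:u_j'x\geq1-\delta\}$. Here $|\eta_j|\geq r|x-u_j|^2/4$ on $B$.

In both cases Lemma~\ref{lem:norm} gives $d_j\leq C(1+|\eta_j|)^2e^{-|\eta_j|}$. So $\sum_jd_j\leq C$, and Lemma~\ref{lem:trace} applies.
\hfill{$\Box$}

\bigskip\noindent{\textbf{\emph{5. Proof of Theorem~\ref{thm:levels}}}}

\bigskip\noindent Fix a totally real number field of degree $n>2+k/\epsilon$, regarded as a subfield of $\R$. Constants may depend on it. Let $\mathcal O(H)$ be the set of its integers whose conjugates all have modulus at most $H$. This set has of order $H^n$ elements.

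Let $Y_1$ consist of the elements of $\mathcal O(H^2)$ with trace zero. There are at least $cH^{2n-2}$ of them. On $\mathcal O(H)$, the integer $\mathrm{Tr}(s^2)$ takes $O(H^2)$ values. So it is constant on a subset $Y_2$ with at least $cH^{n-2}$ elements. Consider the $N\geq cH^{n(k+1)-2k}$ points
\[
a=(t/H^2,s_2/H,\ldots,s_k/H),\qquad t\in Y_1,\ s_i\in Y_2,
\]
and put $F_a(x)=x_1-a_1+\sum_{i\geq2}a_i(x_i-a_i)$.

For another such point $\tilde a$, the algebraic integer
\[
H^2F_a(\tilde a)=\tilde t-t+\sum_is_i(\tilde s_i-s_i)
\]
has trace $-\frac12\sum_i\mathrm{Tr}\{(\tilde s_i-s_i)^2\}$. It can vanish only if all $\tilde s_i=s_i$, and then only if $\tilde t=t$. So for $\tilde a\neq a$ its norm is a nonzero integer. Its conjugates are bounded by $2kH^2$, and hence
\[
|F_a(\tilde a)|\geq\Delta:=(2kH^2)^{-n}.
\]

Choose $H$ so that $\Delta=(\log r)^2/r$. Replace each $a$ by the cluster $a+\{0,\Delta/(4k)\}^k$. The union $\X$ of the clusters is a product set. We have $|F_a|\leq\Delta/4$ on the cluster of $a$, and $|F_a|\geq3\Delta/4$ on the other clusters. Let $\eta_a=rF_a/(4k)\in\Theta$, and let $\xi_a$ be uniform on the cluster of $a$. Then $d_a\leq2^k$ on this cluster. Elsewhere, for large $r$,
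\[
d_a\leq C\Delta^{-2}\exp\{-(\log r)^2/(8k)\}\leq1/N .
\]
Lemma~\ref{lem:trace} gives $E_1\leq C/N\leq C\Delta^{(k+1)/2-k/n}$, which suffices.
\hfill{$\Box$}

\bigskip\noindent{\textbf{\emph{6. Proof of Theorem~\ref{thm:plane}}}}

\bigskip\noindent Fix $3/2<\alpha<2$. Constants may depend on $\alpha$ and on the fixed smooth functions below. For $\omega=(x,t,s)$ and $\tilde\omega=(\tilde x,\tilde t,\tilde s)$ in $\Omega$, put $F=\tilde t-t-s(\tilde x-x)$. Call a measure $\mu$ on $\Omega$ \textit{$(L,\Delta)$-regular} if every $(u,v)$-rectangle with $uv\geq\Delta$ has mass at most $L(uv)^\alpha$. The map
\begin{equation}\label{eq:scale}
(x,t,s)\mapsto\left(\frac{x-x_0}u,\ \frac{t-t_0-s_0(x-x_0)}{uv},\ \frac{s-s_0}v\right)
\end{equation}
sends a $(u,v)$-rectangle onto $\Omega$ and divides $F$ by $uv$. The preimage of a $(u_1,v_1)$-rectangle is a $(uu_1,vv_1)$-rectangle.

We need a weighted form of the high-low inequality of Cohen, Pohoata and Zakharov (2025, Theorem 1.7), whose idea goes back to Roth.

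\begin{alemma}\label{lem:hl}
Let $\mu$ be $(L,\Delta)$-regular, where $\Delta\leq1$. Let $\mu_1,\mu_2$ be signed measures with $|\mu_i|\leq\mu$, and let $\psi$ be smooth with compact support. Then
\[
\left|\iint\psi(F/\Delta)\,d\mu_1(\tilde\omega)\,d\mu_2(\omega)\right|\leq CL\,\mu(\Omega)\,\Delta .
\]
If $\int\psi=0$, the last factor can be replaced by $\Delta^{\alpha-1/2}$.
\end{alemma}

\begin{proof}
Put $I(\lambda)=\iint e^{i\lambda F}d\mu_1d\mu_2$. Let $\sigma_1$ be the image of $\mu_1$ in the $(x,t)$-plane, and $\sigma_2$ the image of $\mu_2$ in the $(s,y)$-plane, where $y=t-sx$. For $\Lambda\geq1$, each $|\sigma_i|$ gives mass at most $m_\Lambda=CL\max(1/\Lambda,\Delta)^\alpha$ to squares of side $1/\Lambda$. Put $U=\Lambda^2m_\Lambda\,\mu(\Omega)$. The convolution of $|\sigma_i|$ with a rapidly decreasing kernel of width $1/\Lambda$ and bounded integral has squared $L^2$ norm at most $CU$. By Plancherel's theorem, the integral of $|\hat\sigma_1|^2$ over any disc of radius $\Lambda$ is also at most $CU$.

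Let $A=\{\Lambda\leq|\lambda|\leq2\Lambda\}$, and choose $n(\lambda)$ of modulus one with $nI=|I|$. Then
\[
\int_A|I|=\int R\,d\sigma_2,\qquad R(s,y)=\int_An(\lambda)e^{-i\lambda y}\hat\sigma_1(\lambda s,-\lambda)\,d\lambda .
\]
Let $\chi(s)$ be a Schwartz function with compactly supported Fourier transform and $|\chi|\geq1$ on $[-1,1]$. The spectrum of $\chi R$ lies in a disc of radius $C\Lambda$, so $\chi R$ is reproduced by a kernel of width $1/\Lambda$. The Cauchy--Schwarz inequality gives $\int_A|I|\leq CU^{1/2}\|\chi R\|_2$. Plancherel's theorem in $y$ and the substitution $z=\lambda s$ give
\[
\|\chi R\|_2^2\leq\frac C\Lambda\int_A\int|\chi(z/\lambda)|^2|\hat\sigma_1(z,-\lambda)|^2\,dz\,d\lambda\leq\frac{CU}\Lambda .
\]
Thus $\int_A|I|\leq C\Lambda^{3/2}m_\Lambda\,\mu(\Omega)$. For $|\lambda|\leq1$ we use $|I|\leq L\mu(\Omega)$.

The integral in the lemma equals $(\Delta/2\pi)\int\hat\psi(\Delta\lambda)I(\lambda)\,d\lambda$. Sum over dyadic $\Lambda$, using $|\hat\psi(z)|\leq C\min(1,|z|^{-3})$ in general and $|\hat\psi(z)|\leq C\min(|z|,|z|^{-3})$ when $\int\psi=0$.
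\end{proof}

\noindent{\it Step 1: a game.} Place the convex hull of $\X$ between $B/2$ and $B$. Then $|\nabla\eta|\leq4r$ for $\eta\in\Theta$. A \textit{test} consists of a point $a\in\X$, a line through $a$, and an affine function $G$ with $G(a)=1$. A design point earns the value of $G^2$ at that point if it is within $\delta$ of the line, and zero otherwise. We prove the following claim: against any finitely supported distribution of tests, some point of $\X$ earns at least $c\delta^\alpha$ on average.

By the minimax theorem, for each finite set of tests there is then a design that earns $c\delta^\alpha$ against all of them. The payoff is upper semicontinuous and the set of designs is weakly compact, so one design does this for every test. Taking the lines to be level lines of $\eta$ gives the guarantee $cr^{-\alpha}$. The last assertion of the theorem then follows from Theorem~\ref{thm:levels}.

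\bigskip\noindent{\it Step 2: rescaling.} We may assume that all slopes lie in $[-1,1]$, after exchanging the axes if necessary and losing a factor of two. Each test then determines an element of $\Omega$. Among the $(u,v)$-rectangles with $uv\geq\delta$, choose one whose probability divided by $(uv)^\alpha$ is at least half the supremum. Its probability is at least $(uv)^\alpha/2$. Condition on it and apply (\ref{eq:scale}). The resulting distribution $\mu$ is $(2,\Delta)$-regular, with $\Delta=\delta/(uv)$. We use the point of an independent test as the design point. It now suffices to prove
\[
J:=\iint_{|F|\leq\Delta}G(\tilde x,\tilde t)^2\,d\mu\,d\mu\geq c\Delta^\alpha ,
\]
where $G$ belongs to the test with element $\omega$.

Suppose first that $\Delta$ exceeds a fixed constant. Some cube of side $\Delta/2$ has mass at least $c$, and $|F|\leq\Delta$ for all pairs in it. Let $\pi_i$ be the conditional probabilities of its tests. The matrix with entries $\sqrt{\pi_i\pi_j}\,G_j(a_i)$ has trace one and rank at most three. So the sum of its squared entries is at least $1/3$, and $J\geq c$. From now on $\Delta$ is small.

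\bigskip\noindent{\it Step 3: sorting the tests.} Put $\tau=(\alpha-3/2)/4$ and $\rho=2\Delta^\tau$. Write
\[
G(\tilde x,\tilde t)=bF+G_0,\qquad G_0=1+g(\tilde x-x),
\]
where the numbers $b$ and $g$ depend on the test. Form one class of tests with $|g|\leq1/4$ and one with $|g|>\Delta^{-\tau}$. Classify the others by the integer $j$ with $2^j\leq|g|<2^{j+1}$, and by $\lfloor2^{j+2}x\rfloor$ modulo $8$. For two tests in the same class,
\begin{equation}\label{eq:G0}
|G_0|\geq\tfrac14(1+|g|)\Delta^\tau\qquad\mbox{whenever }|\tilde x-x|\geq\rho .
\end{equation}
This is immediate in the second class. In all other classes, $|g(\tilde x-x)|$ is at most $1/2$ or at least $7/4$, so $|G_0|\geq1/2$.

There are $O(\log(1/\Delta))$ classes. Let $\mu_0$ be $\mu$ conditioned on the heaviest one. It is $(L,\Delta)$-regular and $\mu_0\leq L\mu$, with $L=C\log(1/\Delta)$. All integrals below are with respect to $\mu_0\times\mu_0$.

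\bigskip\noindent{\it Step 4: counting pairs.} Fix a smooth even function $\phi$ with $0\leq\phi\leq1$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. Then
\begin{equation}\label{eq:inc}
\iint\phi(F/\Delta)\geq\Delta^{1+\tau/4}.
\end{equation}
To see this, cut $\Omega$ into cubes of side $\Delta/40$ and discard those of mass below $\Delta^4$. Sort the rest by dyadic mass and by the parities of their positions. One family has total mass at least $c/L$. Choose a support point in each of its cubes. These points are $\Delta/40$-separated, and their uniform distribution is $(CL^2,\Delta/40)$-regular. Theorem~\ref{thm:cpz}, with $\epsilon=\tau/8$, gives (\ref{eq:inc}).

Pairs with $|\tilde x-x|<\rho$ contribute little to (\ref{eq:inc}). Both members of such a pair lie in one of a family of $(3\rho,1)$-rectangles with bounded overlap. After rescaling, the restriction of $\mu_0$ to each rectangle is $(L(3\rho)^\alpha,\Delta/(3\rho))$-regular. By Lemma~\ref{lem:hl}, the total contribution is at most $CL\Delta\rho^{\alpha-1}\leq CL\Delta^{1+\tau/2}$. This is less than half of the bound in (\ref{eq:inc}).

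\bigskip\noindent{\it Step 5: conclusion.} Put $W=1+|g|+|b|\Delta$ and $\phi_2=\int z^2\phi/\int\phi$. The functions $\psi_1=z\phi$ and $\psi_2=(z^2-\phi_2)\phi$ have integral zero. With $\phi$, $\psi_1$ and $\psi_2$ evaluated at $F/\Delta$, we have the identity
\[
\phi\,\frac{G^2}{W^2}=\phi\,\frac{\phi_2b^2\Delta^2+G_0^2}{W^2}+\psi_2\,\frac{b^2\Delta^2}{W^2}+2\psi_1\,\frac{b\Delta G_0}{W^2}.
\]
By (\ref{eq:G0}) and Step 4, the first term has integral at least $c\Delta^{1+9\tau/4}$. The coefficients of $\psi_1$ and $\psi_2$ are sums of at most two products of a bounded function of one test and a bounded function of the other. By Lemma~\ref{lem:hl}, these terms have integrals $O(L\Delta^{1+4\tau})$. Since $W\geq1$, we conclude that $J\geq cL^{-2}\Delta^{1+9\tau/4}\geq c\Delta^\alpha$.
\hfill{$\Box$}

\bigskip\noindent{\textbf{\emph{7. Proof of Theorem~\ref{thm:unif}}}}

\bigskip\noindent On $a+\delta(K-a)$ we have $|\eta-\eta(a)|\leq C$, and this set has probability $\delta^k$ under $\xi_u$. Lemma~\ref{lem:norm} gives the guarantee. On the cube $[0,1]^k$, take $\eta_1=-(r/k)\sum x_i$ and compare $\xi_u$ with the uniform design on $[0,\delta]^k$. Then $d_1\leq C(1+|\eta_1|)^{2m}e^{-|\eta_1|}$, so $\int d_1\,d\xi_u\leq Cr^{-k}$, and Lemma~\ref{lem:trace} applies.
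\hfill{$\Box$}

\section*{References}

{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arya, R., Arya, S., da Fonseca, G.D. and Mount, D.M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. \textit{ACM Trans. Algorithms} 18.
\item Behrend, F.A. (1946). On sets of integers which contain no three terms in arithmetical progression. \textit{Proc. Natl. Acad. Sci. USA} 32, 331--332.
\item Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \textit{Ann. Statist.} 35, 772--792.
\item Cohen, A., Pohoata, C. and Zakharov, D. (2025). Lower bounds for incidences. \textit{Invent. Math.} 240. arXiv:2409.07658.
\item Dai, F. and Prymak, A. (2024). Optimal polynomial meshes exist on any multivariate convex domain. \textit{Found. Comput. Math.} 24.
\item Dror, H.A. and Steinberg, D.M. (2006). Robust experimental design for multivariate generalized linear models. \textit{Technometrics} 48, 520--529.
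\item Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \textit{J. Approx. Theory} 10, 227--236.
\item Hayman, W.K. (1994). \textit{Multivalent Functions}, 2nd ed. Cambridge University Press.
\item John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \textit{Studies and Essays Presented to R. Courant}, 187--204. Interscience.
\item Khuri, A.I., Mukherjee, B., Sinha, B.K. and Ghosh, M. (2006). Design issues for generalized linear models: a review. \textit{Statist. Sci.} 21, 376--399.
\item King, J. and Wong, W.K. (2000). Minimax $D$-optimal designs for the logistic model. \textit{Biometrics} 56, 1263--1267.
\item Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.
\item Radloff, M. and Schwabe, R. (2023). $D$-optimal and nearly $D$-optimal exact designs for binary response on the ball. arXiv:2301.02859.
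\item Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. \textit{Ann. Inst. Fourier} 47, 825--858.
\item Sitter, R.R. (1992). Robust designs for binary data. \textit{Biometrics} 48, 1145--1155.
\item Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12, 389--434.
\item Woods, D.C., Lewis, S.M., Eccleston, J.A. and Russell, K.G. (2006). Designs for generalized linear models with several variables and model uncertainty. \textit{Technometrics} 48, 284--292.
\item Yang, J., Mandal, A. and Majumdar, D. (2010). Robustness of optimal designs for $2^2$ experiments with binary response. arXiv:1005.1982.
\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \textit{Statist. Sinica} 26, 385--411.
\item Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. \textit{Statist. Sinica} 21, 1415--1430.
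\end{list}}

\end{document}
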